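# An Exactly Minimax Pose Filter on SE(3): The Best Guaranteed Transient and Steady-state Performance under Finite-energy Noise for Attitude Errors up to 45°

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error funnels that can be guaranteed in pose estimation from noisy measurements are characterized, and one twelve-state filter is shown to guarantee all of them. The setting has constant known reference directions and landmarks, unbiased velocity measurements, and noise of bounded energy with isotropic weights, the translational velocity noise being referred to the landmark centroid. An optional initial guess may be trusted less than a steady-state estimate. The characterization covers position funnels of any width and attitude funnels up to 45°, or up to 90° for isotropic reference geometry. It is exact at every time, with no small-noise approximation, and the attitude boundary is given by the action of an inverted pendulum. The optimal attitude estimate comes from starting the constant-gain complementary filter inside the unit ball of matrices and projecting its state onto $\mathbb{SO}(3)$. In the same angular range, this estimate has the best possible failure exponent under small white noise. For bounded motions, bounded unknown constant velocity biases leave the optimal steady-state performance unchanged.

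**Index Terms.** Pose estimation, nonlinear complementary filter, prescribed performance, minimax estimation, Riccati equation, SO(3), SE(3).

## I. Introduction

A vehicle that docks, lands or moves near obstacles needs both an estimate of its pose and a dependable bound on the error of that estimate. Attitude can be reconstructed algebraically from vector measurements [1], but the result inherits all of their noise. Velocity measurements are therefore brought in, either through Gaussian filters such as the multiplicative extended Kalman filter (MEKF) [2] and the quaternion Kalman filter [3], or through nonlinear filters evolving on $\mathbb{SO}(3)$ [4], on $\mathbb{SE}(3)$ [5], or in a surrounding matrix space [6].

Prescribed performance [7] asks that an error stay inside a shrinking funnel chosen by the user. Hashim, Brown and McIsaac [8] carried this idea to pose estimation and obtained filters that keep any exponential funnel containing the initial error. Their analysis sets the noise to zero, and noise enters only in their simulations. With noise, the filter no longer knows its own error, and the funnel cannot be chosen freely. The underlying question is then which funnels can be guaranteed at all, and by what filter.

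For linear systems with noise of bounded energy, the Kalman filter answers this question [9]. On the rotation group, minimum-energy filtering [10] has produced near-optimal designs [11] and the geometric approximate minimum-energy (GAME) filter [12]. Van Goor and Mahony [13] solve a minimum-energy problem exactly for disturbances entering a linear embedding, which are related to the sensor noise by linearization. Aslam and Haydar [14] give a suboptimal $H_\infty$ design, and Berkane and Tayebi [15] prove robustness and inverse optimality for complementary filters. None of these works determines the smallest worst-case error at a finite noise level.

Under the measurement and noise model of Section III, the contributions are as follows:

1) A lower bound on the joint attitude and position error is proved for every estimator, regardless of memory or continuity (Theorem 1).

2) A twelve-state filter meets this bound exactly, at all times and without knowing the noise energy, for attitude errors up to 45°, or 90° for isotropic geometry (Theorem 2). In this range, a necessary and sufficient condition for a funnel to be achievable follows. The nominally tuned MEKF and GAME filter do not meet the bound (Remark 3).

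3) In the same range, the attitude estimate has the optimal failure exponent under small white noise (Theorem 3). For bounded motions, bounded constant velocity biases cause no steady-state loss (Theorem 4).

Several ingredients are known. The correction term is that of [4], the projection is that of [1], and the position part is a Kalman filter. Linear structure in attitude estimation was used in [3], [13], and for the noise-free complementary filter in [15]. The lower bound uses the two-point method of optimal recovery [16]. The main new step is a sharp perturbation bound for the leading singular vector of a transition matrix, whose static counterpart is the $\sin 2\theta$ theorem of Davis and Kahan [17].

Section II fixes notation. Section III formulates the problem and proves the lower bound. Section IV presents the filter and proves its optimality. Section V treats white noise and bias, and Section VI concludes.

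## II. Preliminaries and Mathematical Identities

The Euclidean norm is $\|\cdot\|$. For matrices, $\langle A,B\rangle={\rm Tr}\{A^\top B\}$ and $\|A\|_F^2=\langle A,A\rangle$. Also $[\alpha]_\times\beta=\alpha\times\beta$, and $\bar M={\rm Tr}\{M\}\mathbf I_3-M$ for symmetric $M\in\mathbb R^{3\times3}$.

Quaternions $q=(q_0,\vec q)$ are identified with $\mathbb R^4$, and vectors in $\mathbb R^3$ with pure quaternions. The conjugate is $\bar q$ and the unit element is $e$. A unit quaternion $q\in\mathbb S^3$ defines the rotation $\mathcal R_qv=qv\bar q$, of angle $\angle q=2\arccos|q_0|$.

Let $\mathsf L_p$ and $\mathsf R_p$ be the matrices of left and right multiplication by $p$. For $v,y\in\mathbb R^3$, the matrices $\mathsf L_v$ and $\mathsf R_y$ are skew-symmetric and commute, so $\mathsf L_v\mathsf R_y$ is symmetric. Define the linear map $\mathcal R:\mathbb R^{4\times4}\to\mathbb R^{3\times3}$ by
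$$v^\top\mathcal R(\Lambda)y=-\langle\Lambda,\mathsf L_v\mathsf R_y\rangle .\tag{1}$$
It depends only on the symmetric part of $\Lambda$. For $q\in\mathbb S^3$,
$$\mathcal R(qq^\top)=\mathcal R_q,\qquad {\rm Tr}\{M(\mathbf I_3-\mathcal R_q)\}=2\vec q^{\,\top}\bar M\vec q .\tag{2}$$

Every skew-symmetric $4\times4$ matrix is uniquely $\mathsf L_\alpha+\mathsf R_\beta$ with $\alpha,\beta\in\mathbb R^3$. The two summands are orthogonal, with squared norms $4\|\alpha\|^2$ and $4\|\beta\|^2$. If the sum is singular, then $\alpha q=-q\beta$ for some $q\ne0$, so $\|\alpha\|=\|\beta\|$.

Velocities and deterministic noises are locally square integrable. Differential relations hold almost everywhere.

## III. Problem Formulation with Prescribed Performance

### A. Pose Kinematics and Measurements

The pose $(R,P)\in\mathbb{SE}(3)$ obeys
$$\dot R=R[\Omega]_\times,\qquad \dot P=RV,\tag{3}$$
and the measurements are
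$$\Omega_m=\Omega+w_\Omega,\qquad V_m=V+w_V,\qquad y_i=R^\top(v_i-\iota_iP)+n_i .\tag{4}$$
The finitely many $v_i$ are known and constant, with $\iota_i=0$ for a direction and $\iota_i=1$ for a landmark. They have confidence weights $k_i>0$.

**Assumption 1.** There is at least one landmark, so that $m=\sum k_i\iota_i>0$. The inertial origin is placed at the landmark centroid, so that $\sum k_i\iota_iv_i=0$. The matrix $M=\sum k_iv_iv_i^\top$ has rank at least two.

Assumption 1 is in force throughout. Two non-collinear directions and one landmark, as in [8], suffice. Let $\lambda>0$ be the least eigenvalue of $\bar M$. Given noise scales $\sigma_\Omega,\sigma_V>0$, define
$$\ell_R=\sigma_\Omega\sqrt\lambda,\quad \gamma_R=\sqrt\lambda/\sigma_\Omega,\quad \ell_P=\sigma_V\sqrt m,\quad \gamma_P=\sqrt m/\sigma_V .\tag{5}$$

Put $P_b=R^\top P$, $y_c=m^{-1}\sum k_i\iota_iy_i$ and $n_c=m^{-1}\sum k_i\iota_in_i$. Let $w_c=w_V+P_b\times w_\Omega$, which is the velocity noise referred to the landmark centroid. Then
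$$\dot P_b=-\Omega_m\times P_b+V_m-w_c,\qquad y_c=-P_b+n_c .\tag{6}$$

As in [8], the errors of an estimate are $\tilde R=\hat RR^\top$ and $\tilde P=\hat P-\tilde RP$. Let $\tilde\theta\in[0,\pi]$ be the angle of $\tilde R$, and let $\tilde\rho=\|\tilde P\|=\|\hat R^\top\hat P-P_b\|$.

An initial guess $(R_g,P_g)$ is given, with errors $\theta_g,\rho_g$ and confidence parameters $\tau_R,\tau_P\in[0,\infty)$. The choice $\tau_R=\tau_P=0$ means that nothing is known about the initial pose. With $\kappa=\tanh\tau_R$, the energy of the uncertainty is $\mathcal E=\mathcal E_R+\mathcal E_P$, where
$$\begin{aligned}\mathcal E_R(t)&=2\gamma_R\kappa(1-\cos\theta_g)+\int_0^t\Big(\frac{\|w_\Omega\|^2}{\sigma_\Omega^2}+\sum k_i\|n_i-\iota_in_c\|^2\Big),\\ \mathcal E_P(t)&=\gamma_P\tanh(\tau_P)\rho_g^2+\int_0^t\Big(\frac{\|w_c\|^2}{\sigma_V^2}+m\|n_c\|^2\Big).\end{aligned}\tag{7}$$
The two vector-noise terms add up to $\sum k_i\|n_i\|^2$.

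### B. Prescribed Performance and Its Limit

A *filter* is any rule that assigns a pose to the guess and the measurements on $[0,t]$. It *guarantees* the funnel $(\xi_R,\xi_P)$ at energy $E$ if $\tilde\theta(t)<\xi_R(t)$ and $\tilde\rho(t)<\xi_P(t)$ for every motion, guess and noise with $\mathcal E(t)\le E$.

For $\theta\in[0,\pi/2]$ and $\tau>0$, define
$$S(\theta,\tau)=\inf_{\psi(\tau)=\theta}\Big\{2\kappa(1-\cos\psi(0))+\int_0^\tau(\dot\psi^2+\sin^2\psi)\Big\}\tag{8}$$
over absolutely continuous real paths. Set
$$J_R(\theta,t)=\gamma_RS(\theta,\ell_Rt),\qquad J_P(\rho,t)=\gamma_P\rho^2\tanh\varphi(t),\qquad\varphi(t)=\tau_P+\ell_Pt .\tag{9}$$

**Lemma 1.** The function $S$ has the following properties.

(i) The infimum is attained by a path in $[0,\theta]$ with $\ddot\psi=\sin\psi\cos\psi$ and $\dot\psi(0)=\kappa\sin\psi(0)$. In particular $\dot\psi^2=\sin^2\psi-(1-\kappa^2)\sin^2\psi(0)$.

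(ii) $S$ is continuous and strictly increasing in $\theta$, and nondecreasing in $\tau$. Moreover,
$$2(1-\cos\theta)\tanh\!\big(\tau_R+\tau\cos^2\tfrac\theta2\big)\le S(\theta,\tau)\le2(1-\cos\theta)\tanh(\tau_R+\tau).\tag{10}$$

(iii) Let $\vartheta:[0,\tau]\to[0,\theta]$ be absolutely continuous with $\vartheta(\tau)=\theta>0$. Then there is a measurable $p$ with $0\le p\le\sin\vartheta$ and
$$2\kappa(1-\cos\vartheta(0))+\int_0^\tau(2p\dot\vartheta-p^2+\sin^2\vartheta)\ge S(\theta,\tau).\tag{11}$$

**Proof.** See Appendix A.

**Theorem 1.** Let $t>0$, $\theta\in[0,\pi/2]$ and $\rho\ge0$. For every filter there are a motion, a guess and noise such that
$$\mathcal E_R(t)=J_R(\theta,t),\quad\mathcal E_P(t)=J_P(\rho,t),\quad\tilde\theta(t)\ge\theta,\quad\tilde\rho(t)\ge\rho .$$

**Proof.** Let $u$ be a unit eigenvector of $\bar M$ for $\lambda$, and let $\psi$ attain $S(\theta,\ell_Rt)$. For $0\le t'\le t$, consider the four motions
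$$R(t')=\exp(\pm\psi(\ell_Rt')[u]_\times),\qquad P_b(t')=\pm\rho\,\frac{\cosh\varphi(t')}{\cosh\varphi(t)}\,u,$$
with independent signs. Give all four the guess $(\mathbf I_3,0)$ and the same data
$$\Omega_m=V_m=0,\qquad y_i=uu^\top v_i+\cos\psi\,(\mathbf I_3-uu^\top)v_i .$$
The corresponding noises are
$$w_\Omega=\mp\ell_R\dot\psi u,\quad w_c=-\dot P_b,\quad n_c=P_b,\quad n_i-\iota_in_c=\pm\sin\psi\;u\times v_i .$$
Since $\sum k_i\|u\times v_i\|^2=\lambda$, substitution in (7) gives the stated energies.

The filter returns the same estimate in all four cases. The two final attitudes are $2\theta$ apart, and the two final values of $P_b$ are $2\rho$ apart. The triangle inequality gives the required choice of signs. ∎

## IV. Nonlinear Complementary Pose Filter with Optimal Prescribed Performance

### A. Filter Design and Main Result

With $B=\sum k_iv_iy_i^\top$, consider
$$\dot Z=Z[\Omega_m]_\times+\gamma_R^{-1}(B-ZB^\top Z),\qquad Z(0)=\tanh(\tau_R/2)R_g,\tag{12}$$
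$$\dot\zeta=-\Omega_m\times\zeta+\tanh\varphi\,(V_m-\ell_P\zeta)-\ell_Py_c,\qquad\zeta(0)=\tanh(\tau_P)R_g^\top P_g,\tag{13}$$
and, for $t>0$,
$$\hat R\in\arg\max_{X\in\mathbb{SO}(3)}\langle X,Z\rangle,\qquad\hat P=\coth\varphi\;\hat R\zeta .\tag{14}$$
The maximization is one singular value decomposition [1], and its result is not fed back. On $\mathbb{SO}(3)$, equation (12) is the explicit complementary filter of [4] without its bias integrator. Here it starts off the group, and at $Z=0$ if there is no prior knowledge.

Set $\theta^*=\pi/2$ if $M$ is a multiple of $\mathbf I_3$, and $\theta^*=\pi/4$ otherwise.

**Theorem 2.** The solution of (12), (13) exists for all time and all data. For every motion and every $t>0$,
$$J_P(\tilde\rho(t),t)\le\mathcal E_P(t).\tag{15}$$
If $\mathcal E_R(t)<J_R(\theta^*,t)$, then the maximizer in (14) is unique, $\tilde\theta(t)<\theta^*$, and
$$J_R(\tilde\theta(t),t)\le\mathcal E_R(t).\tag{16}$$

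Theorem 2 needs no bound on the velocities, and for $\tau_R=0$ it places no condition on the initial attitude. It is proved in Subsections B to D. Together with Theorem 1, it immediately gives the following characterization.

**Corollary 1.** Let a funnel with $0<\xi_R\le\theta^*$ and $\xi_P>0$ be prescribed on any set of positive times. Some filter guarantees it at energy $E$ if and only if, at each of these times,
$$J_R(\xi_R(t),t)>E\quad\text{and}\quad J_P(\xi_P(t),t)>E .\tag{17}$$
In that case (12)–(14) guarantees it. Moreover, if $E<J_R(\theta^*,t)$, this filter minimizes the worst case over $\mathcal E(t)\le E$ of every loss that is nondecreasing in $\tilde\theta(t)$ and $\tilde\rho(t)$.

**Remark 1.** The funnels of [8] bound the normalized distance $\|\tilde R\|_I=\sin^2(\tilde\theta/2)$. By (10), such a bound $\xi(t)\le1/2$ can be guaranteed only if
$$\xi(t)>\frac{E}{4\gamma_R}\coth(\tau_R+\ell_Rt).$$
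No choice of gains or error transformation avoids this restriction. For $E<2\gamma_R(1-\cos\theta^*)$, the optimal steady-state widths are exactly $E/(4\gamma_R)$ for $\|\tilde R\|_I$ and $\sqrt{E/\gamma_P}$ for $\|\tilde P\|$.

**Remark 2.** If $w_V$ replaces $w_c$ in (7), all attitude statements and the necessity of (17) remain true, because $w_c=w_V$ in Theorem 1 when $\theta=0$ or $\rho=0$. If $\|P\|\le L$, the Cauchy–Schwarz inequality gives $J_P\le\mathcal E$ after $\sigma_V^2$ is replaced by $\sigma_V^2+L^2\sigma_\Omega^2$ in the filter and in $J_P$. That position bound is not claimed to be optimal.

### B. Error Dynamics in Quaternion Form

Let $Q_g$ be a unit quaternion of $R_g$, and let
$$\dot\Phi=\Big(\tfrac12\mathsf R_{\Omega_m}-\tfrac1{2\gamma_R}\sum k_i\mathsf L_{v_i}\mathsf R_{y_i}\Big)\Phi,\qquad\Phi(0)=\exp(\tau_RQ_gQ_g^\top).\tag{18}$$

**Lemma 2.** The solution of (12) is global, and its singular values are less than one. If the largest singular value of $\Phi(t)$ is simple, with left singular vector $q$, then $\mathcal R_q$ is the unique maximizer in (14).

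**Proof.** See Appendix B.

Let $Q$ be a quaternion of $R$ with $\dot Q=\frac12Q\Omega$, and put $\tilde\Phi=\mathsf R_{\bar Q}\Phi\,\mathsf R_{Q(0)}$. This leaves the singular values unchanged and turns $q$ into $q\bar Q$, a quaternion of $\tilde R$.

Now rescale. Use the time $\tau=\ell_Rt$, put $w=Rw_\Omega/\ell_R$, and rename $k_i/\lambda$ as $k_i$ and $R(n_i-\iota_in_c)$ as $n_i$. Then $\bar M\succeq\mathbf I_3$, with equality in the isotropic case. Since $\sum k_i\iota_iv_i=0$, the terms in $P$ and $n_c$ cancel, and
$$\dot{\tilde\Phi}=\mathcal A\tilde\Phi,\qquad\mathcal A=\tfrac12\mathsf R_w-\tfrac12\sum k_i\mathsf L_{v_i}\mathsf R_{v_i+n_i},\qquad\tilde\Phi(0)=\exp(\tau_Raa^\top),\tag{19}$$
where $a=Q_g\bar Q(0)$ and $\angle a=\theta_g$. At the final time $T=\ell_Rt$, one has $\mathcal E_R(t)=\gamma_R\mathcal N$ with
$$\mathcal N=2\kappa(1-\cos\theta_g)+\int_0^TW,\qquad W=\|w\|^2+\sum k_i\|n_i\|^2 .\tag{20}$$

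**Proposition 1.** Let $0<\xi<\theta^*$. For arbitrary $a\in\mathbb S^3$, $w$ and $n_i$ with $\mathcal N<S(\xi,T)$, the largest singular value of $\tilde\Phi(T)$ is simple, and its left singular vector $q$ satisfies $\angle q<\xi$.

The proof follows one trajectory of (19) together with one trajectory of its adjoint. For $v\in\mathbb S^3$, let $x$ and $z$ be the unit vectors along $\tilde\Phi v$ and $\tilde\Phi^{-\top}v$. Then
$$\dot x=(\mathbf I_4-xx^\top)\mathcal Ax,\qquad\dot z=-(\mathbf I_4-zz^\top)\mathcal A^\top z,\qquad r:=x^\top z>0 .\tag{21}$$
If $v$ is a right singular vector of $\tilde\Phi(T)$, both trajectories end at the corresponding left singular vector.

### C. Dissipation Inequalities

**Lemma 3.** Let $g,g'\in{\rm span}\{e,x,z\}$ with $g\perp x$ and $g'\perp z$. Put $\Lambda=gx^\top-zg'^\top$ and $\Sigma=ee^\top+\frac12(\Lambda+\Lambda^\top)$. If $\Sigma\succeq0$ or $\bar M=\mathbf I_3$, then
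$$W\ge4g^\top\dot x+4g'^\top\dot z+H,\tag{22}$$
where
$$H=-4g_0x_0+4g_0'z_0-2\|g\|^2-2\|g'\|^2+4(g^\top z)(g'^\top x).\tag{23}$$

**Proof.** Write the skew-symmetric part of $\Lambda$ as $\Lambda_a=\mathsf L_\alpha+\mathsf R_\beta$. It annihilates every vector orthogonal to $e,x,z$, so it is singular and $\|\Lambda_a\|_F^2=8\|\beta\|^2$. With $G=\mathcal R(\Lambda)$,
$$4g^\top\dot x+4g'^\top\dot z=4\langle\mathcal A,\Lambda\rangle=8\beta^\top w+2\sum k_iv_i^\top G(v_i+n_i).$$
Completing the squares in $w$ and $n_i$ gives
$$W-4\langle\mathcal A,\Lambda\rangle\ge-2\|\Lambda_a\|_F^2+{\rm Tr}\{M(\mathbf I_3-YY^\top)\},\qquad Y=\mathbf I_3+G=\mathcal R(\Sigma).$$

Let $\Sigma=\sum\pi_jp_jp_j^\top$ be a spectral decomposition. Since ${\rm Tr}\{\Lambda\}=0$, one has $\sum\pi_j=1$. For $j\ne l$, the quaternion $u_{jl}=p_j\bar p_l$ is pure and of unit length. By (2),
$${\rm Tr}\{M(\mathbf I_3-YY^\top)\}=2\sum_{j\ne l}\pi_j\pi_l\,u_{jl}^\top\bar Mu_{jl}.$$
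Under either hypothesis this is at least $2\sum_{j\ne l}\pi_j\pi_l=2-2\|\Sigma\|_F^2$. The total lower bound is $2-2\|ee^\top+\Lambda\|_F^2$, which expands to (23). ∎

Take $g=-2x_0(e-x_0x)$ and $g'=0$. Then $H=0$ and $\Sigma=\frac12ee^\top+\frac12(e-2x_0x)(e-2x_0x)^\top\succeq0$. This choice, and the choice $g=0$, $g'=2z_0(e-z_0z)$, give
$$W\ge-4\tfrac{d}{d\tau}x_0^2,\qquad W\ge4\tfrac{d}{d\tau}z_0^2 .\tag{24}$$

The sharp transient requires an inequality that couples $x$ and $z$. Define
$$\begin{gathered}h=x_0^2-z_0^2,\qquad c=x_0^2+z_0^2-1,\qquad f=x_0^2+z_0^2-2rx_0z_0,\\ s=\|x_0\vec x+z_0\vec z\|,\qquad d=x_0\vec x-z_0\vec z,\qquad C=\sqrt{1-s^2}.\end{gathered}\tag{25}$$
Direct expansion gives
$$\|d\|^2=f-h^2,\qquad C^2=c^2+f,\qquad0\le f\le1-r^2 .\tag{26}$$
The last inequality states that the Gram determinant of $e,x,z$ is nonnegative.

**Lemma 4.** For $\eta\ge0$, the inequality
$$W+2\dot h\ge\eta\,\tfrac{d}{d\tau}s^2+s^2(1-\eta^2C^2)\tag{27}$$
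holds in each of the following cases:

(a) $\eta=0$;

(b) $\bar M=\mathbf I_3$;

(c) $\eta\le1/C$, $C^2\ge1/2$, $x_0^2\ge0.56$ and $z_0^2\ge0.7$.

**Proof.** Let $g$ and $g'$ be one half of the spherical gradients of $-h+\eta s^2/2$ with respect to $x$ and $z$, with $\eta$ fixed. By (26), this function depends only on $x_0,z_0,r$, so $g,g'\in{\rm span}\{e,x,z\}$. It remains to bound $H$ and to check the hypothesis of Lemma 3.

*Step 1: $H\ge s^2(1-\eta^2C^2)$.* Write $x_0\vec x+z_0\vec z=su$ with $u\in\mathbb R^3$ a unit vector, and put $\nu=\eta s$. On $\mathbb S^3$ let $\phi(q)=q_0^2$ and $\chi(q)=q_0u^\top\vec q$. Then
$$g=\tfrac12(-\nabla\phi+\nu\nabla\chi)(x),\qquad g'=\tfrac12(\nabla\phi+\nu\nabla\chi)(z).$$
The first four terms of (23) add up to the sum of $\frac12\|\nabla\phi\|^2-\frac12\nu^2\|\nabla\chi\|^2$ over the two points $x,z$. Since $\|\nabla\phi\|^2=4\|q_0\vec q\|^2$ and $\|\nabla\chi\|^2\le1-4\chi^2$,
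$$H\ge s^2-\nu^2C^2+\|d\|^2+\nu^2(u^\top d)^2+4(g^\top z)(g'^\top x).$$

Next, $g^\top z-g'^\top x=\omega-r\nu u^\top d$, where $\omega=r(x_0^2+z_0^2)-2x_0z_0$. By (26),
$$\omega^2=f^2-(1-r^2)h^2\le(1-r^2)\|d\|^2 .$$
The Cauchy–Schwarz inequality therefore gives
$$4(g^\top z)(g'^\top x)\ge-(g^\top z-g'^\top x)^2\ge-\|d\|^2-\nu^2(u^\top d)^2 .$$
This proves the bound on $H$ and settles case (b).

*Step 2: $\Sigma\succeq0$ in cases (a) and (c).* For $q\in\mathbb R^4$ put $X_1=x_0x^\top q$ and $X_2=z_0z^\top q$. If $\eta=0$, then
$$q^\top\Sigma q=q_0^2-q_0X_1-q_0X_2+X_1^2+X_2^2\ge0,$$
which settles (a). Since $\Sigma$ is affine in $\eta$, it suffices in case (c) to take $\eta=1/C$.

Put $\alpha_1=rz_0/x_0$ and $\alpha_2=rx_0/z_0$. Both are positive, because $2rx_0z_0=1+c-f$, $c>0$ and $f\le1$. Differentiating $s^2=1-c^2-f$ gives
$$g=-A_1x_0(e-x_0x)+\tfrac\eta2x_0z_0(z-rx),\qquad g'=A_2z_0(e-z_0z)+\tfrac\eta2x_0z_0(x-rz),$$
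where $A_1=1+\eta c+\frac\eta2(1-\alpha_1)$ and $A_2=1-\eta c-\frac\eta2(1-\alpha_2)$. Hence
$$q^\top\Sigma q=q_0^2-A_1q_0X_1-A_2q_0X_2+\frac{D_1X_1^2+D_2X_2^2}{2C},$$
with $D_1=2C+2c+1-2\alpha_1$ and $D_2=2C-2c-1+2\alpha_2$. If $D_1,D_2>0$, the minimum over $X_1,X_2$ is
$$\frac{q_0^2}{8C}\Big(4C-\frac{\alpha_1^2}{D_1}-\frac{\alpha_2^2}{D_2}\Big).\tag{28}$$

For $D_2$, (26) and $c>0$ give
$$z_0^2(1-\alpha_2)^2=f-x_0^2(1-r^2)\le f(1-x_0^2)\le fz_0^2 .$$
Also $f=C^2-c^2\le2(C-c)$. Thus $D_2-\alpha_2^2=2(C-c)-(1-\alpha_2)^2\ge0$.

For $D_1$, maximizing $(z^\top x)(z^\top e)/x_0$ over unit $z$ gives $\alpha_1\le\frac12(1+1/|x_0|)<1.17$. If $c\ge1/2$, then $D_1>1.41+2-2.34>1$. If $c<1/2$, then $f\ge1/2-c^2$, so
$$2\alpha_1=\frac{1+c-f}{x_0^2}\le\frac{0.5+1.5c}{0.56}\le1.24+2c,$$
and again $D_1>1$. The two fractions in (28) therefore sum to less than $1.37+1<4C$. ∎

### D. Proof of Optimality

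**Proof of Proposition 1.** The first three steps show that no left singular vector of $\tilde\Phi(T)$ has angle exactly $\xi$. Suppose that $q$ does, and use its right singular vector $v$ in (21). Then $x(T)=z(T)=q$, so $h(T)=0$ and $s(T)=\sin\xi$.

*Step 1: the initial condition.* Write $v=a\cos\beta+a'\sin\beta$ with $a'$ a unit vector orthogonal to $a$, and put $\delta=\kappa\cos2\beta$. The vectors $x(0)$ and $z(0)$ are the normalizations of
$$\exp(\pm\tau_R/2)\cos\beta\;a+\exp(\mp\tau_R/2)\sin\beta\;a',$$
whose squared lengths are $(1\pm\delta)\cosh\tau_R$. Consequently, at $\tau=0$,
$$(1+\delta)xx^\top-(1-\delta)zz^\top=(\kappa+\delta)aa^\top-(\kappa-\delta)a'a'^\top .$$
Evaluate both quadratic forms at $e$ and use $a_0'^2\le1-a_0^2$. This gives $h+\delta c\ge\kappa\cos\theta_g$. Since $|\delta|\le\kappa$ and $|c|\le C$,
$$h(0)+\kappa C(0)\ge\kappa\cos\theta_g .\tag{29}$$

*Step 2: bounds when $\theta^*=\pi/4$.* By (10), $\mathcal N<2(1-\cos\xi)$. By (29), $h(0)\ge-\kappa(1-\cos\theta_g)$. Integrating (24) then gives, throughout $[0,T]$,
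$$z_0^2\ge q_0^2-\mathcal N/4>\cos\xi>0.7,$$
$$x_0^2\ge z_0(0)^2+h(0)-\tfrac14\int_0^TW\ge q_0^2-\mathcal N/2>\tfrac12(3\cos\xi-1)>0.56 .$$

*Step 3: comparison with the pendulum.* The function $\vartheta=\arcsin\min\{s,\sin\xi\}$ is absolutely continuous and ends at $\xi$. Take $p$ from Lemma 1(iii). Then
$$W+2\dot h\ge2p\dot\vartheta-p^2+\sin^2\vartheta .$$
Indeed, where $0<s<\sin\xi$, this is (27) with $\eta=p/(sC)\le1/C$. Case (b) applies for isotropic $M$, and otherwise case (c) applies by Step 2 and $C>\cos\xi$. Elsewhere $\dot\vartheta=0$ almost everywhere, and case (a) suffices.

Integrating, and using (29) together with $C(0)\le\cos\vartheta(0)$, gives
$$\mathcal N\ge2\kappa(1-\cos\vartheta(0))+\int_0^T(2p\dot\vartheta-p^2+\sin^2\vartheta)\ge S(\xi,T).$$
This contradicts the hypothesis.

*Step 4: continuation.* Multiply $w$, $n_i$ and the angle of $a$ by $\mu\in[0,1]$. This does not increase $\mathcal N$, and $\tilde\Phi(T)$ depends continuously on $\mu$.

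The unit sphere of the leading left singular space is connected modulo sign. By Steps 1 to 3, its vectors either all have angle below $\xi$ or all have angle above $\xi$. Each alternative holds on a closed set of $\mu$, since limits of leading singular vectors are leading singular vectors. Hence the same alternative holds on all of $[0,1]$.

At $\mu=0$, (2) gives $\mathcal A=\frac12{\rm Tr}\{M\}\mathbf I_4-{\rm diag}(0,\bar M)$, and the leading vector is $e$. So at $\mu=1$ all leading vectors have angle below $\xi$. A space of dimension two or more contains a vector orthogonal to $e$, whose angle is $\pi$. The leading singular value is therefore simple. ∎

**Proof of Theorem 2.** Global existence follows from Lemma 2 and the linearity of (13). By Lemma 2 and Proposition 1, $\hat R$ is unique and $\tilde\theta(t)<\xi$ whenever $\xi<\theta^*$ and $\mathcal E_R(t)<J_R(\xi,t)$. Continuity and strict monotonicity of $J_R$ give (16).

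For the position, return to the original time and put $\Delta=\zeta\cosh\varphi-P_b\sinh\varphi$, so that $\|\Delta\|=\tilde\rho\sinh\varphi$. By (6) and (13),
$$\dot\Delta=-\Omega_m\times\Delta+w_c\sinh\varphi-\ell_Pn_c\cosh\varphi .$$
The first term does not change $\|\Delta\|$. The Cauchy–Schwarz inequality gives
$$\|\Delta(t)\|^2\le\mathcal E_P(t)\Big(\frac{\sinh2\tau_P}{2\gamma_P}+\sigma_V^2\int_0^t\cosh2\varphi\Big)=\mathcal E_P(t)\,\frac{\sinh2\varphi(t)}{2\gamma_P},$$
which is (15). ∎

**Remark 3 (Other gain laws).** In the units of Subsection B, consider a filter
$$\dot{\hat R}=\hat R\Big[\Omega_m+K\sum k_iy_i\times\hat R^\top v_i\Big]_\times,\qquad\hat R(0)=\mathbf I_3 .$$
Take the motion $\exp(\psi[u]_\times)$ and the data of Theorem 1, with $0<\theta<\pi/2$ and $\rho=0$. Suppose that $K$ depends continuously on the data and keeps $u$ as an eigenvector, with eigenvalue $K_u$, under the following perturbation.

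Subtract $\delta(\tau)\,u\times v_i$ from $y_i$ and set $\Omega_m=-K_u\delta u$. The estimate stays at $\mathbf I_3$, so the final error remains $\theta$. The first variation of the energy is $2\int\delta(K_u\dot\psi-\sin\psi)$. Thus (16) can hold only if $N=1/K_u$ equals $\dot\psi/\sin\psi$, which lies in $(0,1)$ for $\tau>0$. This forces
$$\dot N=(1-N^2)\cos\psi .$$
On these data, the nominally tuned MEKF [2] has $\dot N=1-N^2$, and the GAME filter [12] has $\dot N=\cos\psi-N^2$. Neither satisfies the required equation, so each can be driven to the error $\theta$ with energy below $J_R$.

## V. Performance under White Noise and Velocity Bias

In this section $\tau_R=\tau_P=0$ and the original units are used.

### A. White Noise

Let the motion be deterministic but unknown. Let $w_\Omega$, $w_c$ and the $n_i$ be independent white noises with intensities $\varepsilon\sigma_\Omega^2\mathbf I_3$, $\varepsilon\sigma_V^2\mathbf I_3$ and $\varepsilon k_i^{-1}\mathbf I_3$. Read (12) in the Stratonovich sense.

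**Theorem 3.** Fix $t>0$ and $0<\xi\le\theta^*$. Let $p_\varepsilon$ be the supremum over motions of the probability that $\tilde\theta(t)\ge\xi$. For every measurable filter, $p_\varepsilon$ is at least the standard Gaussian tail at $\sqrt{J_R(\xi,t)/\varepsilon}$. For (12) and (14),
$$\lim_{\varepsilon\to0}\varepsilon\ln p_\varepsilon=-\tfrac12J_R(\xi,t).$$

**Proof.** Take the two motions of Theorem 1 with $\theta=\xi$ and $\rho=0$. Their data laws are Gaussian shifts at Cameron–Martin distance $2\sqrt{J_R/\varepsilon}$. No estimate has error below $\xi$ for both motions, so the Neyman–Pearson lemma gives the lower bound.

Deterministic rotations preserve isotropic white noise, and $n_c$ cancels in (19). The law of $\tilde\Phi$ is therefore independent of the motion. By Lemma 2, failure implies that $\tilde\Phi(T)$ lies in the closed set of matrices having a leading left singular vector of angle at least $\xi$.

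The Freidlin–Wentzell upper bound, in the form of [18], applies to this linear equation. It states that $\limsup\varepsilon\ln$ of the probability of ending in a closed set is at most minus one half of the least energy of a deterministic input leading into that set. By Proposition 1, and continuity of $J_R$ when $\xi=\theta^*$, this energy is at least $J_R(\xi,t)$. The two bounds have the same exponent. ∎

### B. Constant Velocity Bias

Let $\mathcal Y=(\Omega,V)$ and $\mathcal Y_m=\mathcal Y+b+(w_\Omega,w_V)$, where $b\in\mathbb R^6$ is constant and unknown. Call a scenario *admissible* if, at all times, $\mathcal E\le E$ and each of $\|b\|,\|P\|,\|\Omega\|,\|V\|$ is at most a known constant $L$.

**Theorem 4.** Let $E<2\gamma_R(1-\cos\theta^*)$. There is a finite-dimensional filter with scheduled resets such that, uniformly over admissible scenarios as $t\to\infty$,
$$2\gamma_R(1-\cos\tilde\theta(t))+\gamma_P\tilde\rho(t)^2\le E+o(1).\tag{30}$$
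If $L\ge\max\{\ell_R,(1+\ell_P)\sqrt{E/\gamma_P}\}$, this region is optimal. That is, for every filter, every $t>0$, and every $(\theta,\rho)\in[0,\pi]\times[0,\infty)$ with $2\gamma_R(1-\cos\theta)+\gamma_P\rho^2\le E$, some admissible scenario has $\tilde\theta(t)\ge\theta$ and $\tilde\rho(t)\ge\rho$.

**Proof.** The motions of Theorem 1 satisfy $\|\Omega\|\le\ell_R$, $\|P\|\le\rho$ and $\|V\|\le\ell_P\rho$. Take $b=0$ and continue them at rest without noise. By (9) and (10) they are admissible, which proves the second claim.

For the first claim, stack the noise-free outputs $\upsilon_i=y_i-n_i$. They obey $\dot\upsilon_i=\upsilon_i\times\Omega-\iota_iV$, written $\dot\upsilon=\Gamma(\upsilon)\mathcal Y$ with $\Gamma$ affine. If $\Gamma(\upsilon)\mathcal Y=0$, averaging over landmarks gives $V=-P_b\times\Omega$. Then $R^\top v_i\times\Omega=0$ for all $i$, so $\mathcal Y=0$. By compactness, the least singular value of $\Gamma(\upsilon)$ has a uniform positive lower bound.

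Starting from zero, integrate
$$\dot\chi=\Gamma(y)\mathcal Y_m+\ell(y-\chi),\qquad\dot\Xi=\Gamma(y)-\ell\,\Xi,$$
and form the regularized least-squares estimate
$$G=\mathbf I_6+\int_0^t\Xi^\top\Xi,\qquad\hat b=G^{-1}\int_0^t\Xi^\top(\chi-y).$$
All bounds below are uniform over admissible scenarios.

The signal $\delta=\chi-\upsilon-\Xi b$ satisfies
$$\dot\delta=-\ell\delta+\ell n+(\Gamma(y)-\Gamma(\upsilon))\mathcal Y+\Gamma(y)(w_\Omega,w_V).$$
Its initial value is bounded, and its input is bounded in $L^2+L^1$. Hence $\delta$ is bounded in $L^2(0,\infty)$. Since $G(\hat b-b)=-b+\int\Xi^\top(\delta-n)$, the Cauchy–Schwarz inequality gives
$$(\hat b-b)^\top G(\hat b-b)\le\|b\|^2+\|\delta-n\|_{L^2}^2 .$$
Because $\dot\upsilon$ is bounded, $\ell\,\Xi-\Gamma(\upsilon)$ is the sum of a term of size $O(1/\ell)$ and a term bounded in $L^2$. For a fixed large $\ell$, it follows that $G\succeq c_1(1+t)\mathbf I_6$ with $c_1>0$. Thus $\|\hat b-b\|^2=O(1/t)$.

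At each time $j^2$, start a copy of (12)–(14) from zero, with its own clock and with input $\mathcal Y_m-\hat b$. Use its output on $[(j+1)^2,(j+2)^2)$. At most two copies run at once. Over the life of copy $j$, the residual bias has energy $O(1/j)$, so the total energy is at most $E+o(1)$. The age of the copy in use is at least $2j+1$. Theorem 2 and (10) now give (30). ∎

## VI. Conclusion

For constant references, unbiased velocities and the noise energy (7), the pose funnels that can be guaranteed have been determined exactly for attitude widths up to 45°, and up to 90° for isotropic geometry. A single filter guarantees all of them. Its attitude part is the constant-gain complementary filter, and the optimal transient comes entirely from starting that filter off the group. In the same range, the attitude estimate has the optimal failure exponent under small white noise. For bounded motions, bounded constant velocity biases can be removed with no steady-state loss.

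For general geometry, Theorem 1 holds up to 90°, but its sharpness above 45° has not been proved. The optimal transient with unknown bias and the optimal position bound under the alternative energy of Remark 2 also remain open.

## Appendix A: Proof of Lemma 1

(i) Replacing $\psi$ by $\min\{{\rm dist}(\psi,\pi\mathbb Z),\theta\}$ does not increase the cost. The direct method then gives a minimizer with values in $[0,\theta]$. It also minimizes among unconstrained paths, so it satisfies the Euler–Lagrange equation and the natural boundary condition. The last identity is the first integral of that equation.

(ii) Multiplying a nonzero path in $[0,\pi/2]$ by $\mu\in(0,1)$ multiplies its cost by a factor in $[\mu^2,1)$. Hence $\mu^2S(\theta,\tau)\le S(\mu\theta,\tau)<S(\theta,\tau)$ for $\theta>0$. This gives strict monotonicity and continuity, with continuity at zero following from (10).

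Since $\dot\psi^2+\sin^2\psi\ge2\kappa\dot\psi\sin\psi$, deleting an initial segment of a path does not increase its cost. So $S$ is nondecreasing in $\tau$.

For (10), put $\chi=2\sin(\psi/2)$ and use a new time running at rate $\cos^2(\psi/2)$. The cost becomes $\kappa\chi(0)^2+\int_0^{\tau'}(\chi'^2+\chi^2)$, with $\tau\cos^2(\theta/2)\le\tau'\le\tau$. For fixed $\tau'$, its minimum is $2(1-\cos\theta)\tanh(\tau_R+\tau')$, attained by a multiple of $\cosh(\tau_R+\cdot)$. This gives the lower bound. The minimizer with $\tau'=\tau$ corresponds to a path $\psi$ of duration at least $\tau$, so monotonicity gives the upper bound.

(iii) Let $\psi(t)=\min_{[t,\tau]}\vartheta$. This path is absolutely continuous, nondecreasing and at most $\vartheta$. Almost everywhere, either $\dot\psi=0$ or $\dot\psi=\dot\vartheta$. Take $p=\min\{\dot\psi,\sin\psi\}$. The integrand in (11) is at least
$$F=2p\dot\psi-p^2+\sin^2\psi\ge2\dot\psi\sin\psi .$$

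Where $\psi>0$, put $j=\max\{1,\dot\psi/\sin\psi\}$, so that $F=\dot\psi^2/j+j\sin^2\psi$. There is $t_1$ with $\psi(t_1)>0$ and $\int_{t_1}^\tau j=\tau$, because $j\ge1$ and its integral diverges at the last zero of $\psi$, if there is one.

In the time running at rate $j$, the restriction of $\psi$ to $[t_1,\tau]$ is a competitor in (8). Its cost is
$$2\kappa(1-\cos\psi(t_1))+\int_{t_1}^\tau F\le2\kappa(1-\cos\vartheta(0))+\int_0^\tau F .$$
This proves (11). ∎

## Appendix B: Quaternion Representation

Lemma 2 combines the classical linearization of Riccati equations with the action of $4\times4$ matrices on two-forms. For a constant skew-symmetric $\Theta$, write $\Phi\Theta\Phi^\top=\mathsf L_\alpha+\mathsf R_\beta$. Pure quaternions satisfy $uv+vu=-2u^\top v$ and $uv-vu=2u\times v$, so (18) gives
$$\dot\alpha=\gamma_R^{-1}B\beta,\qquad\dot\beta=\beta\times\Omega_m+\gamma_R^{-1}B^\top\alpha .\tag{31}$$

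Consider the three-dimensional space $\{\Phi\mathsf R_u\Phi^\top:u\in\mathbb R^3\}$. Since $\det\Phi>0$, one can write $\Phi=U_1DU_2^\top$ with $U_1,U_2\in\mathbb{SO}(4)$ and $D={\rm diag}(d_0,d_1,d_2,d_3)$, where $d_0\ge\dots\ge d_3>0$. Every element of $\mathbb{SO}(4)$ has the form $x\mapsto p_1x\bar p_2$, and conjugation by it sends $(\alpha,\beta)$ to $(\mathcal R_{p_1}\alpha,\mathcal R_{p_2}\beta)$. In particular, $U_2$ does not affect the space.

For the first imaginary unit $\mathbf i$,
$$D\mathsf R_{\mathbf i}D=\tfrac12(d_0d_1-d_2d_3)\mathsf L_{\mathbf i}+\tfrac12(d_0d_1+d_2d_3)\mathsf R_{\mathbf i},$$
and cyclically for the other two. With $p_1,p_2$ belonging to $U_1$, the space is therefore the graph $\alpha=Z\beta$ of
$$Z=\mathcal R_{p_1}{\rm diag}(\mu_1,\mu_2,\mu_3)\mathcal R_{p_2}^\top,\qquad\mu_i=\tanh\Big(\frac12\ln\frac{d_0d_i}{d_jd_l}\Big),\quad\{i,j,l\}=\{1,2,3\}.$$
Thus $|\mu_i|<1$, and $Z(0)=\tanh(\tau_R/2)R_g$. Differentiating $\alpha=Z\beta$ with (31) gives (12).

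Finally, $\mu_i+\mu_j>0$ exactly when $d_0>d_l$. If $d_0>d_1$, identity (2), applied to ${\rm diag}(\mu_1,\mu_2,\mu_3)$, shows that $\mathcal R_{p_1}\mathcal R_{p_2}^\top$ is the unique maximizer in (14). Its quaternion is $p_1\bar p_2=U_1e$, the leading left singular vector of $\Phi$. ∎
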